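# Guaranteed Bounds for the Output Distribution of Generic ReLU Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that computes guaranteed upper and lower bounds on the cumulative distribution function (cdf) of the output of a neural network (NN) with high-dimensional Gaussian input. For networks of size $N$, fixed depth and bounded spectral norms, it runs in time $\exp(\operatorname{polylog}(N/\varepsilon))$. It applies to ReLU and other continuous piecewise $C^2$ activations with bounded derivatives.

The bounds are valid for every such network. They differ by at most $\varepsilon$ over the whole output range whenever small sets of neurons have well-conditioned gradients, a condition that the algorithm itself certifies. For wide networks with no almost inactive layer, this condition holds after almost every small perturbation of the weights, and a suitable perturbation can be found deterministically. Removing the condition would derandomize constant-depth threshold circuits.

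## 1. Introduction

When the input of a NN is noisy, safety requirements become statements about the distribution of its output. Sampling estimates this distribution, but only up to a confidence level. Kofnov, Kapla, Bartocci and Bura (2025) obtain bounds on the output cdf that hold with certainty and can be refined to any accuracy. They bound the network by ReLU networks and integrate over the linear regions. The cost grows exponentially with the input dimension, and their experiments use at most three random inputs. They leave larger networks to future work.

The obvious alternative is to replace ReLU by a polynomial and propagate moments. This does not give an efficient algorithm either. Errors in $n$ neurons can add up in one output, so each neuron may have to be approximated to within $\varepsilon/\sqrt n$. For ReLU this takes degree polynomial in $n/\varepsilon$, and the number of moments is exponential in the degree.

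We show that the exponential cost can be avoided for generic networks of fixed depth. We propagate the characteristic function backwards through the layers. Each kink creates high frequencies, and we prove that their contribution is negligible unless a few neurons have nearly dependent gradients. No noise is injected into the hidden layers: the weights are fixed and only the input is random.

## 2. Statement of the Problem

Consider the NN
$$z^1(x)=W_1x+b_1,\qquad z^{l+1}(x)=W_{l+1}\,\sigma(z^l(x))+b_{l+1}\quad(1\le l<L),$$
where $z^l\in\mathbb R^{n_l}$ and each hidden neuron $j$ has its own activation $\sigma_j$. Write $z=(z^1,\dots,z^L)$ and $N=n_0+\dots+n_L$. For $X\sim\mathcal N(0,I_{n_0})$ we seek bounds
$$\underline F(y)\le F(y):=\mathbb P\big(z^L(X)\le y\big)\le\overline F(y),\qquad y\in\mathbb R^{n_L},$$
where the inequality inside the probability is coordinatewise.

**Definition 2.1.** For $B\ge2$, the NN is *$B$-bounded* if $\|W_l\|\le B$ for all $l$, and every $\sigma_j$ is continuous, is $C^2$ outside at most $B$ breakpoints, and satisfies $|\sigma_j'|,|\sigma_j''|\le B$ there.

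Here $\|\cdot\|$ is the spectral norm and $|\cdot|$ the Euclidean norm. At a breakpoint, $\sigma_j'$ means the right derivative. Put $\Lambda=B^{2L}$. Every $z^l$ is then $\Lambda$-Lipschitz.

The depth $L$ is fixed throughout, and unspecified constants depend only on $L$. Running time counts arithmetic operations, comparisons, and evaluations of elementary functions, $\sigma_j$ and $\sigma_j'$. The breakpoints are part of the input.

**Our contributions:**

1. We prove that the characteristic function of a few neurons is negligible at all high frequencies, under a condition on first derivatives only (Theorem 3.2).
2. We give a deterministic quasi-polynomial algorithm whose cdf bounds are always valid, and are $\varepsilon$-tight under that condition (Theorem 3.3).
3. We show that the condition is generic near arbitrary bounded weights, provided the layers are wide and active (Theorem 3.5), and that it can be enforced deterministically (Corollary 3.6).
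4. We explain the obstacle to dropping it (Proposition 3.9).

## 3. Our Approximation Approach

### 3.1. Decay of the characteristic function

Define Jacobians by the chain rule,
$$J^1=W_1,\qquad J^{l+1}(x)=W_{l+1}\operatorname{diag}\big(\sigma'(z^l(x))\big)J^l(x),$$
so that $\|J^l\|\le\Lambda$. Stack them into a matrix $J(x)$ with one row per neuron. Vectors indexed by some of the neurons are extended by zeros. A vector is *$k$-sparse* if it has at most $k$ nonzero entries.

**Definition 3.1 (Transversality).** Let $s_K^l(x)$ be the minimum of $|J(x)^\top v|$ over all $K$-sparse unit vectors $v$ supported on layers $1,\dots,l$. The NN is *$(\kappa,K)$-transversal up to layer $l$* if
$$\mathbb P\big(s^l_K(X)<1/\kappa\big)\le e^{-K}.$$
For $l=L$ we say that it is *$(\kappa,K)$-transversal*.

Thus, at most inputs, any $K$ neurons have quantitatively independent gradients. The property persists when $K$ or $l$ decreases. We will need it only for polylogarithmic $K$.

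Let $\varphi(\xi)=\mathbb E\,e^{i\xi\cdot z(X)}$ and $c_l=2\cdot150^{\,l-1}$. Call an integer $q$ *admissible* if $q\ge\max(\Lambda,\log N,q_0)$, where $q_0$ is a sufficiently large constant.

**Theorem 3.2 (Fourier decay).** *Let $q\ge\kappa$ be admissible and $K=q^{c_l}$. Suppose the NN is $B$-bounded and $(\kappa,2K)$-transversal up to layer $l$. If $\xi$ is $q$-sparse, is supported on layers $1,\dots,l$, and its part on layer $l$ has norm at least $K$, then*
$$|\varphi(\xi)|\le2e^{-q}.$$

The proof is in Appendix A.2. We condition on the input up to a small Gaussian residual, whose scale is matched to the frequency. At this scale almost all neurons are nearly linear. We expand the others into sparse frequencies, which removes one layer. Transversality prevents the new frequencies from cancelling the old one.

### 3.2. Algorithm for upper and lower bounds on the cdf

The following recursion approximates $\varphi(\xi)$ for $\xi$ supported on layers $1,\dots,l$.

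**Algorithm 1:** $\mathrm{Char}(\xi,l,q)$

1. If $l=1$, return $\exp\big(i\xi\cdot b_1-|W_1^\top\xi|^2/2\big)$.
2. Write $\xi=a+\xi'$, where $a$ is the part on layer $l$. Put $R=(2q)^{c_l}$ and $p=R^3$.
3. If $|a|\ge R$, return $0$.
4. Otherwise, use Lemma A.1 to approximate $e^{ia\cdot z^l}$ by a sum $\sum_\nu\gamma_\nu e^{i\zeta_\nu\cdot z^{l-1}}$ with sparse frequencies $\zeta_\nu$.
5. Return $\sum_\nu\gamma_\nu\,\mathrm{Char}(\xi'+\zeta_\nu,\,l-1,\,p^7)$.

Step 3 relies on transversality, so a guarantee requires a proof of that property for the given network. The gradients in layer $l$ are polynomials in the slopes $\sigma_j'(z_j)$ of *earlier* layers. Once those layers are certified, Algorithm 1 computes enough moments of the gradients to test layer $l$. We therefore test the layers in order, and return the trivial bounds $0$ and $1$ if a test fails.

**Theorem 3.3 (Guaranteed bounds).** *There are a constant $C$ and a deterministic algorithm with the following properties. Given a $B$-bounded NN, $\kappa\ge1$, $\varepsilon\in(0,1)$ and $y\in\mathbb R^{n_L}$, put*
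$$Q=\lceil B+\kappa+n_L+\log(N/\varepsilon)\rceil.$$
*The algorithm runs in time $\exp(Q^C)$. It performs $L$ tests that do not depend on $y$ and returns $\underline F(y)$ and $\overline F(y)$, such that:*

1. *$\underline F(y)\le F(y)\le\overline F(y)$ always holds.*
2. *If all tests pass, then $\overline F(y)-\underline F(y)\le\varepsilon$ for every $y$.*
3. *All tests pass if the NN is $(\kappa,Q^C)$-transversal.*

The proof is in Appendix A.3. The time is quasi-polynomial in $N/\varepsilon$ whenever $B$, $\kappa$ and the number of outputs are polylogarithmic.

### 3.3. Application to networks with arbitrary weights

Perturbing the weights does not help if nearly all neurons of a layer are inactive. The next definition excludes this case.

**Definition 3.4.** For $\alpha\in(0,1]$, let $E_j$ be the set of $t$ such that $|\sigma_j'|\ge\alpha$ on $[t-\alpha,t+\alpha]$. The NN is *$\alpha$-live* if, in each hidden layer $l$, the expected number of neurons with $z_j(X)\in E_j$ is at least $\alpha n_l$.

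For ReLU, this asks that on average an $\alpha$-fraction of each layer has pre-activation at least $\alpha$. A leaky ReLU network with slopes at least $\alpha$ is always $\alpha$-live.

**Theorem 3.5 (Transversality is generic).** *Fix arbitrary matrices $A_l$, biases and activations. Let $\tau>0$, let $K\ge\max(5,\log N)$ be an integer, and put*
$$W_l=A_l+\frac{\tau}{\sqrt{n_{l-1}}}\,G_l,\qquad \theta=\frac{\alpha^2\min(\tau,1)}3,\qquad \kappa=(2\Lambda\theta^{-L})^L.$$
*Suppose $G_1,\dots,G_L$ are independent, and the entries of each are $8K^2$-wise independent standard normals or uniform signs. If $n_0,\dots,n_{L-1}\ge2000K^4\kappa^2$, then the probability that the NN is $B$-bounded and $\alpha$-live but not $(\kappa,K)$-transversal is at most $e^{-K}$.*

The condition number $\kappa$ does not depend on the widths. Since limited independence suffices, the perturbations can also be enumerated.

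**Corollary 3.6.** *Consider any $B$-bounded, $\alpha$-live NN with $n_0=\dots=n_{L-1}=n$, $\sigma_j(0)=0$ and $|b_l|\le B\sqrt n$. For $\rho,\varepsilon\in(0,1)$, put*
$$Q=B+1/\alpha+1/\rho+n_L+\log(N/\varepsilon).$$
*There is a constant $C$ such that, if $n\ge Q^C$, one can deterministically find in time $\exp(Q^C)$ weights with $\|W_l'-W_l\|\le\rho$ for which all tests pass. At any point, guaranteed bounds of width $\varepsilon$ on the cdf of the new network are then computable in time $\exp(Q^C)$.*

Both proofs are in Appendix A.4. These bounds concern the modified network, whose output distribution can differ from that of the original.

**Example 3.7.** Take a ReLU network of input dimension and hidden width $n$, with one output, zero biases and independent $\mathcal N(0,2/n)$ weights. It is $5$-bounded with probability $1-e^{-\Omega(n)}$.

Fix $x$ with $|x|^2\ge n/2$. Conditionally on the preceding layers, each layer consists of independent centred normals. With probability $1-e^{-\Omega(n)}$, their variance stays above $1/2$ and at least a quarter of each hidden layer exceeds $1/10$. By Fubini's theorem and Markov's inequality, the network is $\frac1{10}$-live with probability $1-e^{-\Omega(n)}$.

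Hence, for any fixed $A$, Theorems 3.3 and 3.5 give guaranteed bounds of width $n^{-A}$ in quasi-polynomial time, for all but a superpolynomially small fraction of these networks.

**Remark 3.8 (Other inputs).** A general Gaussian input is absorbed into $W_1$ and $b_1$, and a mixture is treated one component at a time. Independent inputs on a hyperrectangle, with marginal cdfs $F_j$, are produced by an extra first layer with identity weights and activations $F_j^{-1}\circ\Phi$, where $\Phi$ is the normal cdf. These activations satisfy Definition 2.1 if the marginal densities are piecewise $C^1$, have bounded derivatives, and are bounded away from zero on their intervals. Theorem 3.5 remains valid with this layer unperturbed, because its gradients are orthonormal.

**Proposition 3.9.** *From a layered threshold circuit of depth $d$ with integer weights, one can construct in polynomial time a $2$-bounded ReLU network with $L=d+2$, and a number $y$, such that $F(y)$ is within $1/100$ of the fraction of inputs that the circuit rejects.*

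This standard simulation is recalled in Appendix A.5. Tight bounds in quasi-polynomial time for *all* bounded ReLU networks of fixed depth would therefore derandomize $\mathsf{TC}^0$. Such an algorithm would imply the long-sought separation $\mathsf{NEXP}\not\subseteq\mathsf{TC}^0$ (Williams, 2013; Ben-Sasson & Viola, 2014).

## 4. Related Work

The problem we address is that of Kofnov et al. (2025). Their method, the density propagation of Krapf et al. (2024) and the probabilistic hulls of Li et al. (2026) all subdivide the input space. PROVEN (Weng et al., 2019) works in high dimension, but its bounds cannot be refined to a prescribed accuracy. To our knowledge, no published deterministic method gives guaranteed bounds of prescribed width in subexponential time, even for the random networks of Example 3.7.

The closest high-dimensional result is by Wu et al. (2026). They estimate the mean output of a random network by propagating cumulants, in polynomial time and faster than sampling. Their theorems assume polynomial activations and bound the mean squared error over the weights. Our algorithm is slower. It covers ReLU, the whole cdf and weights centred at arbitrary bounded matrices, and it proves its error bound for the network at hand.

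Deterministic approximation is well developed for polynomial threshold functions (De & Servedio, 2014; Diakonikolas & Kane, 2026), polytopes (O'Donnell et al., 2022) and certain thresholds of halfspaces (Qin et al., 2026). Those results do not cover compositions of several wide nonsmooth layers.

Several ideas are borrowed:

- Expanding a Fourier coefficient when its variance is small, and proving it negligible otherwise, follows Gopalan, Kane and Meka (2018).
- Propagating a truncated Fourier expansion through layers also appears in the simulation of noisy quantum circuits (Aharonov et al., 2023).
- Restricting to small random Gaussian neighbourhoods was used by Kane (2011) and O'Donnell et al. (2020).
- That nondegenerate gradients give smooth laws is the principle of Malliavin calculus (Nualart, 2006). Its usual form needs higher derivatives, which ReLU networks lack.
- Theorem 3.5 is a smoothed analysis in the sense of Spielman and Teng (2004). A qualitative notion of transversality for ReLU networks is due to Grigsby and Lindsey (2022).

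## 5. Conclusion

For generic networks of fixed depth and bounded norms, guaranteed cdf bounds of any inverse-polynomial width can be computed in deterministic quasi-polynomial time. The result is asymptotic, and we report no experiments. The exponent $C$ is very large and grows rapidly with the depth. Sparse or narrow hidden layers can violate transversality, in which case the bounds are valid but may be trivial. Polynomial running time and growing depth remain open.

## A. Proof of Theorems

### A.1. Preliminary results

We use Gaussian concentration. If $f$ is $s$-Lipschitz, each tail of $f(X)-\mathbb Ef(X)$ beyond $t$ has probability at most $e^{-t^2/2s^2}$, and its $L^d$ norm is at most $2s\sqrt d$. Inequalities that hold for all large $q$ are absorbed into the choice of $q_0$.

Write $\|f\|_{\mathsf A}$ for the sum of the absolute values of the coefficients of a trigonometric series. This norm is submultiplicative and dominates the supremum norm. If $f$ is $\lambda$-Lipschitz with period $T$, then Parseval's identity for $f'$ and Cauchy–Schwarz give
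$$\|f\|_{\mathsf A}\le\sup|f|+\lambda T,\qquad\sum_{|k|>M}|\hat f(k)|\le\lambda T/\sqrt M.\tag{1}$$
For a closed interval $I$, let $\pi_I:\mathbb R\to I$ be the triangular wave that is the identity on $I$. It is $1$-Lipschitz and has period $2|I|$.

**Lemma A.1 (Sparse expansion).** *Let $p$ be admissible, and let $j$ range over layer $l$ of a $B$-bounded NN. Let $I_j$ be closed intervals of length at most $e^{2p}$ with $\mathbb P(\exists j:z_j\notin I_j)\le e^{-2p}$. Let $r_j$ be real functions, $\lambda_j$-Lipschitz on $I_j$, where*
$$\lambda_j\le e^p,\qquad\sum_j\min(\lambda_j^2,1)\le p.$$
*Then there is a sum $P=\sum_\nu\gamma_\nu e^{i\zeta_\nu\cdot z^l}$ of at most $e^{p^{11}}$ terms, with $p^4$-sparse frequencies, such that*
$$\sum_\nu|\gamma_\nu|\le e^{p^6},\qquad\mathbb E\big|e^{i\sum_jr_j(z_j)}-P\big|\le e^{-p}.$$
*It can be computed in time $\exp(p^{O(1)})$ from values of the $r_j$, and from values of $\varphi$, accurate to $e^{-5p}$, at $1$-sparse frequencies on layer $l$.*

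*Proof.* After extracting a constant phase, assume that $r_j$ vanishes at the midpoint of $I_j$. Replace $r_j$ by $\bar r_j=r_j\circ\pi_{I_j}$. This costs at most $2e^{-2p}$ in $L^1$.

Let $H=\{j:\lambda_j>1\}$, so $|H|\le p$, and put $S=\sum_{j\notin H}\bar r_j(z_j)$. As a function of $x$, $S$ is Lipschitz with constant $\Lambda\sqrt p\le p^{3/2}$. Choose a real $\mu$ with $|\mu-\mathbb ES|\le1$, put $d=p^4-p$, and consider
$$P_0=e^{i\mu}\prod_{j\in H}e^{i\bar r_j(z_j)}\sum_{k<d}\frac{(i(S-\mu))^k}{k!}.$$
The expected Taylor remainder is at most
$$\frac{\mathbb E|S-\mu|^d}{d!}\le\Big(\frac{3ep^{3/2}}{\sqrt d}\Big)^d\le e^{-2p}.$$

By (1), the series of $S-\mu$ and of each $e^{i\bar r_j}$ have norm at most $e^{4p}$, and their frequencies are $1$-sparse. Each product in $P_0$ has at most $p^4$ such factors. Hence $P_0$ has $p^4$-sparse frequencies and $\|P_0\|_{\mathsf A}\le e^{4p^5}$.

Truncate each univariate series at $M=\lceil e^{p^6}\rceil$. By (1), this changes $P_0$ uniformly by at most $3p^4e^{4p^5}/\sqrt M\le e^{-2p}$. It leaves at most $p^4(3NM)^{p^4}\le e^{p^{11}}$ terms.

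Riemann sums with $\exp(p^{O(1)})$ nodes give the univariate coefficients with negligible error. The truncated series of $S$ and the given values of $\varphi$ provide $\mu$. ∎

The next lemma is a form of Esseen's concentration inequality.

**Lemma A.2.** *Let $Z\in\mathbb R^t$ satisfy $|\mathbb Ee^{i\xi\cdot Z}|\le\delta$ whenever $|\xi|\ge R$. Then every axis-parallel cube of half-side $w$ has probability at most $(4wR)^t+2^t\delta$.*

*Proof.* Translate the cube to the origin. Let $V$ have independent coordinates with density $(1-|v|)_+$. The characteristic function of each coordinate is nonnegative, and is at least $1/2$ on $[-1,1]$. The probability is therefore at most
$$2^t\,\mathbb E_V\big|\mathbb E_Ze^{iV\cdot Z/w}\big|\le2^t\big(\mathbb P(|V|<wR)+\delta\big)\le2^t\big((2wR)^t+\delta\big).\qquad∎$$

### A.2. Theorem 3.2

The induction needs a stronger statement, in which the frequency on the top layer may be dense.

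**Proposition A.3.** *Consider a $B$-bounded NN. Let $q$ be admissible and $K=q^{c_l}$. Let $a$ be supported on layer $l$ with $|a|\ge K$, and let $\xi$ be $q$-sparse and supported below layer $l$. Let $\Omega$ be a measurable set such that, for all $x\in\Omega$ and all $K$-sparse $v$ supported below layer $l$,*
$$\text{(i)}\ \ |J(x)^\top v|\ge|v|/q,\qquad\qquad\text{(ii)}\ \ |J(x)^\top(a+v)|\ge|a|/q.$$
*Then*
$$|\varphi(a+\xi)|\le e^{-q}+e^K\,\mathbb P(X\notin\Omega).$$

Theorem 3.2 follows by taking $\Omega=\{s^l_{2K}\ge1/\kappa\}$. In that setting $a+v$ is $2K$-sparse and has norm at least $|a|$, and $e^K\mathbb P(X\notin\Omega)\le e^{-K}$.

*Proof.* We use induction on $l$, for all networks and all admissible $q$ simultaneously. The claim is trivial if $\Omega$ is empty. For $l=1$, (ii) gives $|W_1^\top a|\ge q$, so $|\varphi(a)|\le e^{-q^2/2}$.

Assume the claim for layer $l$, and let $a$ lie on layer $l+1$. Set
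$$p=q^4,\quad u=q^{25},\quad U=u^{c_l},\quad R=q^3U,\quad w=qU,\quad\eta=R/|a|.$$
Then $K=q^{c_{l+1}}=U^6$ and $\eta\le R/U^6$. Since $B^2\le q$,
$$16Bw\eta U\,(BR)^2\le1.\tag{2}$$
Also put $\delta=e^{-u}+e^U\mathbb P(X\notin\Omega)$.

*Step 1: change of scale.* Write $X=X_0+\eta X'$, where $X_0\sim\mathcal N(0,(1-\eta^2)I)$ and $X'\sim\mathcal N(0,I)$ are independent. For fixed $X_0$, the function
$$\tilde z(x')=z(X_0+\eta x')/\eta$$
is a NN with the same weights and with activations $\tilde\sigma_j(t)=\sigma_j(\eta t)/\eta$. It is $B$-bounded, it satisfies $|\tilde\sigma_j''|\le\eta B$, and its Jacobian is $J(X_0+\eta x')$.

Put $\beta=\eta W_{l+1}^\top a$. This vector does not depend on $X_0$, and $|\beta|\le BR$. With $j$ ranging over layer $l$,
$$(a+\xi)\cdot z=\text{const}+\sum_j\beta_j\tilde\sigma_j(\tilde z_j)+\eta\,\xi\cdot\tilde z.\tag{3}$$
Let $I_j$ be the closed interval of half-length $w$ centred at $\mathbb E[\tilde z_j\mid X_0]$. By concentration,
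$$\mathbb P(\exists j:\tilde z_j\notin I_j\mid X_0)\le2Ne^{-U^2/2}\le e^{-3U}.\tag{4}$$
Call $j$ *critical* if $I_j$ contains a breakpoint of $\tilde\sigma_j$. This depends only on $X_0$.

*Step 2: critical neurons carry little weight.* Let $T$ be a set of $t$ neurons of layer $l$, with $1\le t\le q$. Apply the induction hypothesis to the original network with parameter $u$. Its assumptions follow from (i), and it shows that $|\varphi(\zeta)|\le\delta$ for every $\zeta$ supported on $T$ with $|\zeta|\ge U$.

If all neurons of $T$ are critical, then by (4), with conditional probability at least $1/2$, every $z_j$ with $j\in T$ lies within $2w\eta$ of a breakpoint. There are at most $B^t$ choices of breakpoints. Lemma A.2 and (2) give
$$\mathbb P(\text{all of }T\text{ critical})\le2B^t\big((8w\eta U)^t+2^t\delta\big)\le(BR)^{-2t}+2(2B)^t\delta.$$

Let $m_j=\min(\beta_j^2,1)$ and $Y=\sum_{j\text{ critical}}m_j$. Expand $Y^q$ and group the index tuples according to which indices coincide. There are at most $q^q$ patterns. Since $m_j\le1$ and $\sum_jm_j\le(BR)^2$, the first term of the bound above contributes at most $1$ per pattern. Hence $\mathbb EY^q\le q^q+2(2BN)^q\delta$, and
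$$\mathbb P(Y>q^2)\le q^{-q}+e^{2q^2}\delta.\tag{5}$$

*Step 3: removing a layer.* Fix $X_0$ with $Y\le q^2$. Define a diagonal matrix $D$ by taking $D_j=0$ for critical $j$, and otherwise letting $D_j$ be the value of $\tilde\sigma_j'$ at the centre of $I_j$. Put
$$r_j(t)=\beta_j\big(\tilde\sigma_j(t)-D_jt\big).$$
On $I_j$ we have $|r_j'|\le\lambda_j$, where $\lambda_j=B|\beta_j|$ for critical $j$ and $\lambda_j=\eta Bw|\beta_j|$ otherwise. By (2),
$$\sum_j\min(\lambda_j^2,1)\le B^2q^2+1\le p.$$
The remaining assumptions of Lemma A.1 follow from (4), because $R$ and $w$ are fixed powers of $q$.

Apply that lemma to the rescaled network and substitute in (3). Up to an error $e^{-p}$, the conditional expectation of $e^{i(a+\xi)\cdot z}$ becomes a linear combination, with total absolute coefficient at most $e^{p^6}$, of terms
$$\mathbb E_{X'}\,e^{i(a'+\xi')\cdot\tilde z},\qquad a'=D\beta+\zeta.\tag{6}$$
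Here $\zeta$ is $(p^4+q)$-sparse on layer $l$, and includes the layer-$l$ part of $\eta\xi$. The vector $\xi'$ is $q$-sparse and supported below layer $l$. We need no bound on $|\zeta|$.

*Step 4: the new frequency does not cancel.* Let $\Omega'$ be the set of $x'$ such that $X_0+\eta x'\in\Omega$ and $\tilde z_j(x')\in I_j$ for all $j$. Fix $x'\in\Omega'$ and write $J$ for the Jacobian there. Let $v$ be $U$-sparse and supported below layer $l$, and put $h=|J^\top(a'+v)|$.

The chain rule gives
$$J^\top(\eta a)=J^\top(D\beta+r'),\qquad r'=\big(r_j'(\tilde z_j)\big)_j.$$
Split $r'=r'_1+r'_2$, where $r'_1$ consists of the coordinates with $\lambda_j>1$. Then $r_1'$ is $p$-sparse, $|r_2'|\le\sqrt p$, and
$$J^\top(a'+v)=J^\top(\eta a+\zeta-r_1'+v)-J^\top r_2'.$$
The vector $\zeta-r_1'+v$ is $K$-sparse and supported below layer $l+1$. So (ii) yields
$$h\ge R/q-\Lambda\sqrt p\ge R/(2q).\tag{7}$$
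Taking $v=0$ shows that $|a'|\ge R/(2q\Lambda)\ge U$.

Next, $|D\beta|\le qR$, and $\zeta$ and $v$ have disjoint supports. By (i),
$$|\zeta|\le q\,|J^\top(\zeta+v)|\le q\,(h+\Lambda qR).$$
Together with (7), this gives
$$|a'|\le qh+2q^3R\le(q+4q^4)h\le uh.$$
Thus (ii) holds on $\Omega'$ for the rescaled network, with frequency $a'$ and parameter $u$. Condition (i) is inherited. By the induction hypothesis and (4), each term (6) has modulus at most
$$e^{-u}+e^U\big(\mathbb P(X\notin\Omega\mid X_0)+e^{-3U}\big).$$
This bound holds trivially if $\Omega'$ is empty.

*Step 5: averaging.* Averaging over $X_0$ and using (5), we obtain
$$|\varphi(a+\xi)|\le q^{-q}+e^{2q^2}\delta+e^{-p}+e^{p^6}\big(\delta+e^{-2U}\big).$$
Since $p^6=q^{24}$ and $U\ge u=q^{25}$, this is at most $e^{-q}+e^K\mathbb P(X\notin\Omega)$. ∎

### A.3. Theorem 3.3

**Lemma A.4 (Local expectations).** *For each $l$ there is a constant integer $d_l$ with the following property. Let $q\ge2\kappa$ be admissible, and let the NN be $B$-bounded and $(2\kappa,q^{d_l})$-transversal up to layer $l$. Then the following can be computed to within $e^{-q}$ in time $\exp(q^{d_l})$:*

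*(a) $\varphi(\xi)$, for any $q$-sparse $\xi$ on layers $1,\dots,l$.*

*(b) $\mathbb E\prod_{k=1}^t\psi_k(z_{j_k})$, for any $t\le q$ neurons of those layers, with repetitions allowed. Here each $\psi_k$ can be evaluated, is bounded by $q$, and is $q$-Lipschitz between at most $q$ jump points.*

*Proof.* We take $d_l$ large enough to cover the parameters of all calls below, each of which is a fixed power of $q$ up to a constant factor.

(a) Run Algorithm 1. Step 1 is exact. By Theorem 3.2 with parameter $2q$, Step 3 has error at most $2e^{-2q}$.

In Step 4, write $a\cdot z^l=a\cdot b_l+\sum_jr_j(z_j)$ with $r_j=(W_l^\top a)_j\,\sigma_j$. The squared Lipschitz constants sum to at most $B^4R^2\le p$. Take $I_j$ of length $e^{2p}$ centred at $z_j(0)$. Then
$$\mathbb P(\exists j:z_j\notin I_j)\le\mathbb P(\Lambda|X|>e^{2p}/2)\le4\Lambda^2Ne^{-4p}\le e^{-2p}.\tag{8}$$
So Lemma A.1 applies on layer $l-1$, and recursive calls supply the values of $\varphi$ that it needs. The frequencies in Step 5 are $p^7$-sparse. By induction, the total error is at most $e^{-p}+e^{p^6-p^7}\le e^{-q}$. There are $\exp(q^{O(1)})$ recursive calls.

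(b) Put $p=q^3$. Theorem 3.2 with parameter $p$ and Lemma A.2 give, for every neuron involved and every real $t_0$,
$$\mathbb P(|z_j-t_0|\le e^{-p})\le4(p^{c_l}+1)e^{-p}.$$
Replace $\psi_k$ by its moving average over windows of half-length $e^{-p}$. The result is $qe^p$-Lipschitz. It differs from $\psi_k$ by at most $qe^{-p}$, except within $e^{-p}$ of a jump. Compose it with $\pi_{I_{j_k}}$, using the intervals of (8). These changes move the expectation by at most $q^{q+O(1)}e^{-p}$.

By (1), each factor now has norm at most $e^{4p}$. Truncate each series at $\lceil e^{p^2}\rceil$, multiply out, and apply (a) with parameter $p^2$. The additional error is at most $e^{4pq}(qe^{-p^2/2}+e^{-p^2})$, so the total is below $e^{-q}$. ∎

**Lemma A.5 (Testing a layer).** *Let the NN be $B$-bounded and let $K\ge2\kappa$ be admissible. If $l>1$, suppose the NN is $(2\kappa,K^{11d_{l-1}})$-transversal up to layer $l-1$. There is a test running in time $\exp(K^{O(1)})$ such that:*

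- *if it passes, the NN is $(2\kappa,K)$-transversal up to layer $l$;*
- *it passes if the NN is $(\kappa,K^9)$-transversal.*

*Proof.* Put $\Gamma=L\Lambda^2$, so that $\|J\|^2\le\Gamma\le K^3$. Let $T$ range over the nonempty sets of at most $K$ neurons in layers $1,\dots,l$. There are at most $e^{2K^2}$ such sets. Let $J_T$ consist of the corresponding rows, and define
$$M_T(x)=\frac{\Gamma I-J_T(x)J_T(x)^\top}{\Gamma-(2\kappa)^{-2}},\qquad\Theta=\sum_T\mathbb E\operatorname{tr}M_T(X)^{K^8}.$$
We have $0\preceq M_T\preceq2I$. If $s_K^l(x)<1/(2\kappa)$, then some $M_T(x)$ has an eigenvalue above $1$. Hence
$$\mathbb P\big(s_K^l<1/(2\kappa)\big)\le\Theta.$$
If instead $s_K^l(x)\ge1/\kappa$, then $\|M_T(x)\|\le1-3/(4\kappa^2\Gamma)\le\exp(-K^{-5})$ for every $T$. A $(\kappa,K^9)$-transversal NN therefore satisfies
$$\Theta\le Ke^{2K^2}\big(e^{-K^3}+2^{K^8}e^{-K^9}\big)\le e^{-K}/4.$$

By the chain rule, the sum of traces is an explicit polynomial of degree at most $2LK^8$ in the slopes $\sigma_j'(z_j)$ of the layers below $l$. Its number of monomials and the sum of its absolute coefficients are at most $\exp(K^{10})$. Lemma A.4(b) with parameter $K^{11}$ computes $\Theta$ to within $e^{-K}/4$. For $l=1$, the polynomial is constant and is evaluated directly. The test passes if the computed value is at most $e^{-K}/2$. ∎

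*Proof of Theorem 3.3.* Choose an admissible $q\ge\max(2\kappa,n_L,\log(2/\varepsilon))$ with $q\le Q^{O(1)}$. Set $K_L=q^{d_L}$ and $K_{l-1}=K_l^{11d_{l-1}}$. For $l=1,\dots,L$, in this order, test layer $l$ with parameter $K_l$. Each successful test establishes the hypothesis of the next.

If a test fails, return $0$ and $1$. Otherwise, apply Lemma A.4(b) to the indicators $\mathbf 1\{z_j^L\le y_j\}$ and return the result minus and plus $e^{-q}$. This proves claims 1 and 2. All tests pass if the NN is $(\kappa,K_1^9)$-transversal. Since $K_1\le Q^{O(1)}$, claim 3 and the time bound follow. ∎

### A.4. Theorem 3.5 and Corollary 3.6

We use two standard facts.

- A polynomial of degree at most two in independent standard normals or uniform signs satisfies $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$ for $p\ge2$ (O'Donnell, 2014).
- The unit sphere in dimension at most $K$ has a $1/4$-net of at most $9^K$ points. The maximum modulus of a quadratic form on the sphere is at most twice its maximum modulus on the net (Vershynin, 2018).

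*Proof of Theorem 3.5.* Fix an input $x$. Let $V^0=I$ and $V^l=\operatorname{diag}(\sigma'(z^l))J^l$, so that $J^{l+1}=W_{l+1}V^l$. Call layer $l$ *rich* if
$$\|V^l\|\le\Lambda,\qquad\|V^l\|_F^2\ge\alpha^3\theta^{2l}n_l/2.$$
Call it *separated* if $|J^\top(a+v)|\ge\theta^l|a|$ for all $K$-sparse $a$ on layer $l$ and all $K$-sparse $v$ below it. Layer $0$ is rich.

*A rich layer is almost always followed by a separated one.* Condition on $G_1,\dots,G_l$ such that layer $l$ is rich. Fix a set $S$ of at most $K$ neurons in layer $l+1$, and a set $T$ of at most $K$ earlier neurons. Let $\Pi$ project onto the orthogonal complement of the gradients indexed by $T$. The assumption on the widths gives
$$\|V^l\Pi\|_F^2\ge\|V^l\|_F^2-K\Lambda^2\ge\alpha^3\theta^{2l}n_l/4.$$
For nonzero $a$ supported on $S$, put $Z(a)=|a^\top W_{l+1}V^l\Pi|^2$. Then
$$\mathbb EZ(a)\ge\tau^2\alpha^3\theta^{2l}|a|^2/4\ge2\theta^{2l+2}|a|^2.\tag{9}$$

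We can write $Z(a)=|m+Hg|^2$, where $g$ lists the entries of $G_{l+1}$ and $\|H\|\le\tau\Lambda|a|/\sqrt{n_l}$. Therefore
$$\operatorname{Var}Z\le4|H^\top m|^2+2\|H^\top H\|_F^2\le4\|H\|^2\,\mathbb EZ.$$
For $p=4K^2$, the $p$-th central moment of $Z$ is the same as under full independence. By the first fact and the first inequality of (9),
$$\Big\|\frac Z{\mathbb EZ}-1\Big\|_{L^p}\le\frac{2p\Lambda\theta^{-L}}{\sqrt{n_l}}\le\frac{p\kappa}{\sqrt{n_l}}\le\frac1{4e}.$$
Thus $|Z/\mathbb EZ-1|>1/4$ has probability at most $e^{-p}$.

Apply the second fact in the Euclidean norm $\sqrt{\mathbb EZ(a)}$. With probability at least $1-9^Ke^{-p}$, we get $Z(a)\ge\mathbb EZ(a)/2\ge\theta^{2l+2}|a|^2$ for all $a$ supported on $S$.

Call $x$ *exceptional* if some rich layer is followed by a layer that is not separated. A union bound over $l$, $S$ and $T$ shows that each $x$ is exceptional with probability at most
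$$L(N+1)^{2K}9^Ke^{-4K^2}\le e^{-3K}.$$
By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-K}$ over the weights, the exceptional inputs have Gaussian measure at most $e^{-2K}$. Fix such weights, and suppose the NN is $B$-bounded and $\alpha$-live.

*At most inputs, all layers are separated.* In hidden layer $l$, the function
$$\sum_j\big(1-\operatorname{dist}(z_j,E_j)/\alpha\big)_+$$
has mean at least $\alpha n_l$ and Lipschitz constant at most $\Lambda\sqrt{n_l}/\alpha$. It does not exceed the number of neurons with $|\sigma_j'(z_j)|\ge\alpha$. That number is therefore at least $\alpha n_l/2$, except with probability $\exp(-\alpha^4n_l/8\Lambda^2)\le e^{-3K}$.

Discard these inputs, for all hidden layers, together with the exceptional ones. Their total measure is at most $e^{-K}$. At every remaining input, a separated hidden layer is rich, because each of its gradients has norm at least $\theta^l$. By induction, all layers are separated.

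*Separation implies transversality.* Let $v=(v^1,\dots,v^L)$ be $K$-sparse, and put
$$t_l=|J^\top v|+\Lambda\sum_{k>l}|v^k|.$$
Separation gives $\theta^L|v^l|\le t_l$, so $t_{l-1}\le2\Lambda\theta^{-L}t_l$. Hence $|v|\le t_0\le\kappa t_L=\kappa|J^\top v|$. ∎

*Proof of Corollary 3.6.* Put $\tau=\rho\alpha^2/(C_1\Lambda)$, with $C_1$ a large constant. Let $\kappa$ be given by Theorem 3.5 for the parameters $2B$, $\alpha/2$ and $\tau$. Let $K\ge\max(5,\log N)$ be large enough for claim 3 of Theorem 3.3 with these parameters. Both $\kappa$ and $K$ are $Q^{O(1)}$, so $n\ge Q^C$ ensures the required widths.

Draw the sign matrices $G_l$ independently from explicit $8K^2$-wise independent spaces of size $n^{O(K^2)}$ (Alon et al., 1986). Set $W_l'=W_l+\tau G_l/\sqrt n$.

For fully independent signs and $K\le n$, the $L^{2K}$ norm of $\|G_l\|$ is $O(\sqrt n)$ (Vershynin, 2018). The quantity $\operatorname{tr}(G_lG_l^\top)^K$ has the same mean under both laws, and lies between $\|G_l\|^{2K}$ and $n\|G_l\|^{2K}$. So, for a constant $C_0$, all $\|G_l\|$ are at most $C_0\sqrt n$ with probability at least $1/2$.

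On this event, $\|W'_l-W_l\|\le C_0\tau\le\rho$ and the new network is $2B$-bounded. Let $\Delta_l(x)$ be the distance between the two networks at layer $l$. We have $|z^l(x)|\le B^{2l}(|x|+l\sqrt n)$, and
$$\Delta_1\le C_0\tau|x|,\qquad\Delta_{l+1}\le2B^2\Delta_l+C_0\tau B|z^l|.$$
Hence $\mathbb E\Delta_l^2=O(\tau^2\Lambda^2n)\le\alpha^3n/8$ for $C_1$ large. In expectation, at most $\alpha n/2$ neurons per hidden layer move by more than $\alpha/2$. The new network is therefore $\alpha/2$-live.

By Theorem 3.5, some choice in this event is $(\kappa,K)$-transversal. Enumerate all choices, discard those with $\|W_l'-W_l\|>\rho$ for some $l$, and keep the first that passes the tests of Theorem 3.3. ∎

### A.5. Proposition 3.9

Let $r(t)=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$. For a circuit with $n$ inputs, the values $r(100nX_i)$ all equal the uniform bits $\mathbf 1\{X_i>0\}$, except with probability at most $1/100$. On bits $u$, the gate $\mathbf 1\{w\cdot u\ge t\}$ with integer $w$ and $t$ equals $r(w\cdot u-t+1)$. This simulates the circuit with $L=d+2$ affine layers.

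Finally, replace $W_l$ by $\lambda W_l$ and $b_l$ by $\lambda^lb_l$, with $\lambda>0$ small enough that all norms are at most $2$. Since ReLU is positively homogeneous, the output is multiplied by $\lambda^L$. Take $y=\lambda^L/2$. ∎
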